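\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rz}{\mathbb{R}^{n_z}}
\newcommand{\Ry}{\mathbb{R}^{n_y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\UU}{\mathbb{U}_{[t,0)}}
\newcommand{\DD}{\mathbb{D}_{[t,0)}}
\newcommand{\GG}{\Gamma_{[t,0)}}
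\newcommand{\BRS}{\textup{BRS}}
\newcommand{\BRT}{\textup{BRT}}
\newcommand{\BST}{\textup{BST}}

\title{\LARGE \bf
A Short Proof of the Approximate Hamilton-Jacobi Reachability Bounds for a Class of Two-Timescale Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Hamilton-Jacobi reachability (HJR) gives guarantees for uncertain nonlinear systems, but its cost makes it important to eliminate states wherever possible.
For a class of two-timescale systems, Hirsch and Herbert showed that level sets of a reduced value function bound the backward reachable set from inside and outside, on compact sets and when the timescale ratio $\ep$ is small.
In this class the fast dynamics are affine in the fast state, and their linear part has a common quadratic Lyapunov function and drives the slow state through a gain that does not depend on the inputs.
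The original proof rests on a general limit theorem for singularly perturbed games and on viscosity solutions.
We give an elementary proof, under the same growth and Lipschitz conditions, consisting of a Lyapunov bound, one integration by parts, and Gr\"onwall's inequality.
It also shows that Isaacs' condition can be dropped and that the error in the value function is $O(\ep)$ on compact sets, an order that cannot be improved for this class.
\end{abstract}

\section{INTRODUCTION}

Hamilton-Jacobi reachability (HJR) treats a control task as a differential game between a controller and a disturbance \cite{Mitchell}.
Its basic object is the backward reachable set (BRS), which consists of the initial states where the controller can force the system into a target.
Grid-based computation of this set is feasible only when there are few states.

If some states evolve much faster than the rest, one would like to remove them and solve a smaller game.
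Hirsch and Herbert \cite{HH} justified this for a class of singularly perturbed (SP) systems motivated by biochemical models.
Their main theorem places the BRS, on compact sets and for well-separated timescales, between two sublevel sets of the value function of the smaller game.

The purpose of this paper is to prove that theorem directly.
For systems in this class, the slow state stays close to the reduced state whenever both receive the same inputs, and the error bound does not depend on those inputs.
Such a bound survives any infimum or supremum over the players' choices, so no theory of differential games is required.

\subsection{Background and prior work}

Setting the small parameter to zero in a game can give the wrong limit, as Gardner and Cruz found for linear-quadratic Nash games \cite{Gardner}.
For nonlinear zero-sum games, Gaitsgory \cite{Gaitsgory} described the limit by means of an auxiliary game played on the fast timescale.
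PDE approaches include \cite{Alvarez} and, for convergence rates, \cite{Cannarsa}.

The proof in \cite{HH}, which is the only earlier proof of the theorem that we know, goes through Gaitsgory's theory.
Four lemmas determine the long-run upper and lower values of the fast game.
Theorem 4.2 of \cite{Gaitsgory} is then applied, with several of its hypotheses supplied by other theorems of that paper.
Finally, results on viscosity solutions \cite{Evans,Barron,Ishii} identify the limit and reconcile two definitions of the value of a game.
The closest antecedent of our argument is Lemma 3 of \cite{HH}, which expresses the same cancellation for a frozen slow state.

The device we use is classical.
Our integration by parts amounts to following $z-\ep M(z)y$ in place of the slow state $z$, where $y$ is the fast state and $M$ is the gain in \eqref{eqn:slow} below.
For linear systems this is, to first order in $\ep$, the slow variable of Chang's decoupling transformation \cite{Chang,Kokotovic}.
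A similar change of variables underlies the total quasi-steady-state approximation in enzyme kinetics \cite{Borghans}.

Order reduction has also long been studied for one-player problems in which the inputs do not affect the matrices multiplying the fast state; see \cite{Dontchev} and \cite[Sec.~2]{Herty}.
When these matrices can switch, more care is needed.
For linear switching systems, Chitour et al.\ \cite{Chitour} obtain an $O(\ep)$ trajectory error for each fixed piecewise-constant signal, but they use a larger slow system to account for switching at rate $1/\ep$.
Our observation is that in the class of \cite{HH} the classical change of variables involves neither input, so rapid switching does no harm.

\subsection{Contributions}

Our main contribution is a short, self-contained proof of Theorem 1 of \cite{HH}.
It consists of the proofs of Lemma \ref{lemma:main} and Theorem \ref{theorem:main} below, and it uses only the regularity and stability assumptions of \cite{HH}, not Isaacs' condition.
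Second, under the same assumptions, the proof gives an $O(\ep)$ error on compact sets, as well as inner and outer bounds for tubes.
Finally, we compute an explicit threshold for $\ep$ in the genetic circuit of \cite{HH}, and we show by example that the order $\ep$ is optimal.

\section{SYSTEM DESCRIPTION}

We keep the setting of \cite{HH}.
The control and the disturbance take values in non-empty compact sets $\cU\subset\R^{n_u}$ and $\cD\subset\R^{n_d}$.
For $t<0$, the measurable signals on $[t,0)$ with values in these sets form the spaces $\UU$ and $\DD$.

\subsection{Singularly perturbed system}

For $\ep>0$, the slow state $\bz(s)\in\Rz$ and the fast state $\by(s)\in\Ry$ obey
\begin{align}
    \dot{\bz} &= f(\bz,\bu,\bd) + M(\bz)A(\bz,\bu,\bd)\by, \label{eqn:slow}\\
    \ep\dot{\by} &= g(\bz,\bu,\bd) + A(\bz,\bu,\bd)\by. \label{eqn:fast}
\end{align}
Here $f$, $g$, and $A$ are defined on $\Rz\times\cU\times\cD$, with values in $\Rz$, $\Ry$, and $\R^{n_y\times n_y}$, and $M:\Rz\to\R^{n_z\times n_y}$.

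\begin{assumption}[Regularity]\label{assumption:regularity}
    The maps $f$, $g$, $M$, and $A$ are continuous, and they are locally Lipschitz in $z$.
    For some $K>0$, the bounds $\|M\|+\|A\|\le K$ and $\|f\|+\|g\|\le K(1+\|z\|)$ hold everywhere.
\end{assumption}

\begin{assumption}[Stability of fast dynamics]\label{assumption:stability}
    A single symmetric matrix $P\succ0$ satisfies $A^\top P+PA\prec0$ at every point of $\Rz\times\cU\times\cD$.
\end{assumption}

As usual, the local Lipschitz constants are understood to be independent of $(u,d)$.
For $\bu\in\UU$ and $\bd\in\DD$, the system then has exactly one Carath\'eodory solution on $[t,0]$ that starts from $(z,y)$ at time $t$ \cite[Thm.~1.2.1]{Friedman}.
That is, the solution is absolutely continuous and satisfies \eqref{eqn:slow}--\eqref{eqn:fast} almost everywhere.
We write $\bz_{t,z,y}^{\ep,\bu,\bd}$ for its slow component.

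The third assumption of \cite{HH}, Isaacs' condition for the reduced model, is not imposed here.

\subsection{Description of the differential game}

The controller's aim is for the slow state to lie in an open target $\cS\subseteq\Rz$ at time $0$.
The disturbance opposes this and may react to the control, but it cannot foresee it.

\begin{definition}
    The set $\GG$ of \textit{non-anticipative strategies} consists of the maps $\gamma:\UU\to\DD$ with the following property: for every $s\in[t,0)$, controls that agree a.e.\ on $[t,s)$ have images that agree a.e.\ on $[t,s)$.
\end{definition}

The disturbance commits to some $\gamma\in\GG$, the controller answers with some $\bu\in\UU$, and the system runs with $\bd=\gamma[\bu]$.
Below, $\gamma$ and $\bu$ always range over these two sets.

\subsection{Backward reachable set and the value function}

Fix a bounded function $\ell:\Rz\to\R$ with Lipschitz constant $\Lambda>0$ such that $\cS=\{z\mid\ell(z)<0\}$.
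For $t<0$, the BRS and the value function are
\begin{align*}
    \BRS_\ep(t) &= \{(z,y)\mid \forall\gamma~\exists\bu~~\bz_{t,z,y}^{\ep,\bu,\gamma[\bu]}(0)\in\cS\},\\
    V_\ep(t,z,y) &= \sup_{\gamma}\inf_{\bu}\,\ell\big(\bz_{t,z,y}^{\ep,\bu,\gamma[\bu]}(0)\big).
\end{align*}
At the final time, $\BRS_\ep(0)=\cS\times\Ry$ and $V_\ep(0,z,y)=\ell(z)$.

For $t<0$, a state lies in the BRS exactly when the infimum over $\bu$ is negative for every $\gamma$.
Hence
\begin{equation}\label{eqn:level-sets}
    \{V_\ep(t,\cdot,\cdot)<0\}\subseteq\BRS_\ep(t)\subseteq\{V_\ep(t,\cdot,\cdot)\le0\},
\end{equation}
and this also holds at $t=0$.

\subsection{Backward reachable tubes and backward stay tubes}

The backward reachable tube $\BRT_\ep(t)$ is defined like the BRS, except that the slow state must lie in $\cS$ at \textit{some} time in $[t,0]$.
For the backward stay tube $\BST_\ep(t)$, it must do so at \textit{every} time in $[t,0]$.
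Both equal $\cS\times\Ry$ at $t=0$.

\subsection{Reduced model}

Let $F(z,u,d)=f(z,u,d)-M(z)g(z,u,d)$.
The reduced model is
\begin{equation}\label{eqn:reduced}
    \dot{\bar{\bz}}=F(\bar{\bz},\bu,\bd).
\end{equation}
By Assumption \ref{assumption:regularity}, $F$ is continuous, locally Lipschitz in $z$, and of at most linear growth.
Thus \eqref{eqn:reduced} has a unique solution $\bar{\bz}_{t,z}^{\bu,\bd}$ on $[t,0]$ that starts from $z$.
The reduced value function is
\begin{equation*}
    \bar V(t,z)=\sup_{\gamma}\inf_{\bu}\,\ell\big(\bar{\bz}_{t,z}^{\bu,\gamma[\bu]}(0)\big)
\end{equation*}
for $t<0$, with $\bar V(0,z)=\ell(z)$.

Equation \eqref{eqn:fast} says that $A\by=\ep\dot{\by}-g$.
Substituting this into \eqref{eqn:slow} gives the exact identity
\begin{equation}\label{eqn:identity}
    \dot{\bz}=F(\bz,\bu,\bd)+\ep M(\bz)\dot{\by}.
\end{equation}
The last term need not be small, but its integral is.
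The proof rests on this fact.

\section{RESULTS}

We begin with a comparison of trajectories, proved in the Appendix.
Theorem \ref{theorem:main}, which contains Theorem 1 of \cite{HH}, follows from it in a few lines.

\begin{lemma}\label{lemma:main}
    Under Assumptions \ref{assumption:regularity} and \ref{assumption:stability}, let $T>0$, and let $\cZ\subset\Rz$ and $\cY\subset\Ry$ be compact.
    Then there is a $C>0$ such that
    \begin{equation*}
        \max_{s\in[t,0]}\big\|\bz_{t,z,y}^{\ep,\bu,\bd}(s)-\bar{\bz}_{t,z}^{\bu,\bd}(s)\big\|\le C\ep
    \end{equation*}
    for all $\ep\in(0,1/C)$, $t\in[-T,0)$, $(z,y)\in\cZ\times\cY$, $\bu\in\UU$, and $\bd\in\DD$.
\end{lemma}

\begin{theorem}\label{theorem:main}
    Under Assumptions \ref{assumption:regularity} and \ref{assumption:stability}, let $\cT\subset(-\infty,0]$, $\cZ\subset\Rz$, and $\cY\subset\Ry$ be compact.
    Then there is a $C>0$ such that, for all $\ep\in(0,1/C)$,
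    \begin{equation}\label{eqn:value-bound}
        |V_\ep(t,z,y)-\bar V(t,z)|\le\Lambda C\ep\quad\text{on }\cT\times\cZ\times\cY.
    \end{equation}
    Moreover, given $\eta>0$, put $\ep_0=\min\{1,\eta/\Lambda\}/C$.
    Then for all $\ep\in(0,\ep_0)$ and $t\in\cT$,
    \begin{align}
        &\{z\in\cZ\mid\bar V(t,z)<-\eta\}\times\cY\nonumber\\
        &\qquad\subseteq\BRS_\ep(t)\cap(\cZ\times\cY)\nonumber\\
        &\qquad\subseteq\{z\in\cZ\mid\bar V(t,z)<\eta\}\times\cY.\label{eqn:main-bound}
    \end{align}
\end{theorem}

\begin{proof}
    Choose $T>0$ with $\cT\subseteq[-T,0]$, and take $C$ from Lemma \ref{lemma:main}.
    Let $\ep<1/C$ and $(t,z,y)\in\cT\times\cZ\times\cY$.
    If $t=0$, both values equal $\ell(z)$.
    If $t<0$, the lemma with $\bd=\gamma[\bu]$ gives
    \begin{equation*}
        \Big|\ell\big(\bz_{t,z,y}^{\ep,\bu,\gamma[\bu]}(0)\big)-\ell\big(\bar{\bz}_{t,z}^{\bu,\gamma[\bu]}(0)\big)\Big|\le\Lambda C\ep
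    \end{equation*}
    for every $\gamma$ and $\bu$.
    Taking the infimum of each payoff over $\bu$, and then the supremum over $\gamma$, proves \eqref{eqn:value-bound}.

    If $\ep<\ep_0$, then $|V_\ep-\bar V|<\eta$.
    So $\bar V<-\eta$ implies $V_\ep<0$, and $V_\ep\le0$ implies $\bar V<\eta$.
    Together with \eqref{eqn:level-sets}, these implications give \eqref{eqn:main-bound}.
\end{proof}

In \cite{HH}, the function $\bar V$ is also used to bound each tube from one side.
Because Lemma \ref{lemma:main} controls entire paths, we obtain both sides if each tube is given its own reduced value function.
For $t<0$, let
\begin{align*}
    \bar V_{\BRT}(t,z)&=\sup_\gamma\inf_{\bu}\min_{s\in[t,0]}\ell\big(\bar{\bz}_{t,z}^{\bu,\gamma[\bu]}(s)\big),\\
    \bar V_{\BST}(t,z)&=\sup_\gamma\inf_{\bu}\max_{s\in[t,0]}\ell\big(\bar{\bz}_{t,z}^{\bu,\gamma[\bu]}(s)\big),
\end{align*}
and let both equal $\ell(z)$ at $t=0$.

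\begin{corollary}
    With the hypotheses and the $\ep_0$ of Theorem \ref{theorem:main}, the inclusions \eqref{eqn:main-bound} remain true when $(\BRS_\ep,\bar V)$ is replaced by $(\BRT_\ep,\bar V_{\BRT})$ or by $(\BST_\ep,\bar V_{\BST})$.
\end{corollary}

\begin{proof}
    The minimum of $\ell$ along a continuous path on $[t,0]$ is negative exactly when the path visits $\cS$, and the maximum is negative exactly when the path stays in $\cS$.
    Both are $\Lambda$-Lipschitz functions of the path in the uniform norm.
    The proofs of \eqref{eqn:level-sets} and Theorem \ref{theorem:main} therefore apply with either one as the payoff.
\end{proof}

\section{EXAMPLES}

Neither example is needed for the proof of Theorem \ref{theorem:main}.

\subsection{Genetic circuit with negative feedback}

The first model studied in \cite{HH} is
\begin{equation*}
    \dot{\bz}=\alpha\bd_1\by-\bd_2\bz,\qquad
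    \ep\dot{\by}=\bd_3\frac{\bu^2}{\bu^2+\bz^2}-\bd_1\by,
\end{equation*}
with $\alpha>0$, $\cU=[0.1,1]$, and $\cD=[0.5,2]^3$.
The states $\bz$ and $\by$ are scaled concentrations of the active and inactive forms of a transcription factor.
Here $A=-d_1$, $M=-\alpha$, and $F=\alpha d_3u^2/(u^2+z^2)-d_2z$.

Suppose that $z\ge0$ and $y\in[0,4]$.
Since $0\le g\le2$ and $d_1\ge0.5$, the fast state stays in $[0,4]$.
It follows that $\bz$ stays non-negative, as does the reduced state $\bar{\bz}$ driven by the same inputs.
On $z\ge0$, the function $F$ is Lipschitz and decreasing in $z$.
By \eqref{eqn:identity}, the error $\delta=\bz-\bar{\bz}$ therefore satisfies
\begin{equation*}
    \dot\delta=-a\delta-\ep\alpha\dot{\by},\qquad\delta(t)=0,
\end{equation*}
for a bounded measurable function $a\ge0$.
Fix $s\in[t,0]$ and put $\phi(\tau)=\exp(-\int_\tau^s a(r)\dee r)$.
Then
\begin{align*}
    \delta(s)&=-\ep\alpha\int_t^s\phi\,\dot{\by}\dee\tau\\
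    &=\ep\alpha\Big[\phi(t)\by(t)+\int_t^s\dot\phi\,\by\dee\tau-\by(s)\Big].
\end{align*}
Because $\phi(t)>0$, $\dot\phi\ge0$, and $\phi(t)+\int_t^s\dot\phi\dee\tau=1$, the first two terms in the bracket form a weighted average of values of $\by$.
Hence $|\delta(s)|\le4\alpha\ep$, for every $\ep>0$ and every horizon.

The computation in \cite{HH} uses $\alpha=1$, $\Lambda=10$, and $\eta=0.1$.
For these values, the proof of Theorem \ref{theorem:main} gives \eqref{eqn:main-bound} whenever $\ep<0.0025$, for all $t\le0$, $\cZ\subset[0,\infty)$, and $\cY\subseteq[0,4]$.
For comparison, \cite{HH} observes the inclusions numerically at $\ep=0.01$ and $t=-0.5$ on $[0,1]^2$.

\subsection{A linear system for which the rate is attained}

Take $f=g=0$ and $M=A=-1$, so that
\begin{equation*}
    \dot{\bz}=\by,\qquad\ep\dot{\by}=-\by.
\end{equation*}
Let $\cS=(-\infty,0)$, $\ell(z)=\max\{-1,\min\{z,1\}\}$, $\cT=\{-1\}$, and $\cZ=\cY=[-1,1]$.
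The reduced state is constant, so $\bar V(t,z)=\ell(z)$.

For $\ep\le1$, start from $(z,y)=(-\ep/2,1)$ at time $-1$.
Then
\begin{equation*}
    \bz(0)=-\ep/2+\ep\big(1-e^{-1/\ep}\big)>0.
\end{equation*}
This initial state lies outside the BRS and has $V_\ep>0$, although $\bar V=-\ep/2$.
So the error in \eqref{eqn:value-bound} exceeds $\ep/2$, and the first inclusion in \eqref{eqn:main-bound} fails whenever $2\eta<\ep\le1$.
Thus neither the order $\ep$ of the error nor the order $\eta$ of $\ep_0$ as $\eta\to0^+$ can be improved in general.

\section{CONCLUSION}

We have derived the reachability bounds of Hirsch and Herbert from one estimate on ordinary differential equations, without Isaacs' condition and with the optimal order in $\ep$.
The argument depends on $M$ being a function of the slow state alone, since this is what makes $M(\bz)$ Lipschitz in time for all inputs.
It does not cover gains that depend on the inputs, for which the general theories of \cite{Gaitsgory,Alvarez} remain the natural tools.
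It also compares the two systems only under identical input signals.
It therefore does not settle the question, raised in \cite{HH}, of when a feedback law computed from $\nabla_z\bar V$ is nearly optimal for the SP system.

\appendix

We use Gr\"onwall's inequality in the following form.
If $\psi$ is continuous on $[t,\sigma]$, $a,b\ge0$, and $\psi(s)\le a+b\int_t^s\psi\dee\tau$ on that interval, then $\psi(s)\le ae^{b(s-t)}$ there.

\subsection{Proof of Lemma \ref{lemma:main}}

\begin{proof}
    \textit{Constants.}
    We have $\|F\|\le K'(1+\|z\|)$ with $K'=K(1+K)$, so Gr\"onwall's inequality gives $1+\|\bar{\bz}(s)\|\le(1+\|z\|)e^{K'T}$.
    Hence all the reduced trajectories in the lemma are bounded in norm by a single number $R$.
    Let $\cB\subset\Rz$ be the closed ball of radius $R+1$ about the origin.

    From now on, give $\Ry$ the inner product $\langle v,w\rangle=v^\top Pw$ and its norm, and give matrices the induced operator norms.
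    Choose $L\ge1$ so large that $\|y\|\le L^2$ on $\cY$ and, on $\cB\times\cU\times\cD$,
    \begin{enumerate}
        \item[(a)] $f$, $g$, $M$, and $A$ have norm at most $L$;
        \item[(b)] $F$ and $M$ are $L$-Lipschitz in $z$;
        \item[(c)] $\langle v,Av\rangle\le-\|v\|^2/L$ for all $v\in\Ry$.
    \end{enumerate}
    Assumption \ref{assumption:regularity} allows (a) and (b).
    Assumption \ref{assumption:stability} allows (c), because $2\langle v,Av\rangle=v^\top(A^\top P+PA)v$ is continuous and negative on the compact set $\{\|v\|=1\}\times\cB\times\cU\times\cD$.
    Put
    \begin{equation*}
        C_0=2L^3+2TL^7,\qquad C=C_0e^{LT}.
    \end{equation*}

    Fix $\ep$, $t$, $z$, $y$, $\bu$, and $\bd$ as in the lemma, and write $\bz$, $\by$, and $\bar{\bz}$ for the resulting trajectories.
    Let $\sigma$ be the largest time in $[t,0]$ such that $\bz([t,\sigma])\subseteq\cB$.
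    We work on $[t,\sigma]$.

    \textit{The fast state is bounded.}
    By \eqref{eqn:fast}, (a), and (c), almost everywhere
    \begin{equation*}
        \frac{\ep}{2}\frac{\mathrm d}{\mathrm ds}\|\by\|^2=\langle\by,g+A\by\rangle\le L\|\by\|-\frac{\|\by\|^2}{L}.
    \end{equation*}
    So $\|\by\|$ decreases on every interval where it exceeds $L^2$.
    Since $\|\by(t)\|\le L^2$, we have $\|\by\|\le L^2$ throughout.

    \textit{Integration by parts.}
    Now \eqref{eqn:slow} and (a) give $\|\dot{\bz}\|\le L+L^4\le2L^4$.
    By (b), the function $\bM(s)=M(\bz(s))$ is $2L^5$-Lipschitz, and in particular absolutely continuous.
    Therefore
    \begin{equation*}
        \Big\|\int_t^s\bM\dot{\by}\dee\tau\Big\|
        =\Big\|\big[\bM\by\big]_t^s-\int_t^s\dot{\bM}\by\dee\tau\Big\|\le C_0.
    \end{equation*}

    \textit{Comparison.}
    Subtract \eqref{eqn:reduced} from \eqref{eqn:identity} and integrate.
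    Both $\bz$ and $\bar{\bz}$ start at $z$ and lie in $\cB$, so (b) gives
    \begin{equation*}
        \|\bz(s)-\bar{\bz}(s)\|\le C_0\ep+L\int_t^s\|\bz-\bar{\bz}\|\dee\tau.
    \end{equation*}
    By Gr\"onwall's inequality, $\|\bz-\bar{\bz}\|\le C\ep$ on $[t,\sigma]$.
    In particular, $\|\bz(\sigma)\|\le R+C\ep<R+1$.
    Thus $\bz(\sigma)$ is interior to $\cB$, and the maximality of $\sigma$ forces $\sigma=0$.
\end{proof}

\begin{remark}
    The time $\sigma$ is needed because Assumptions \ref{assumption:regularity} and \ref{assumption:stability} supply Lipschitz constants and a decay rate only on bounded sets of slow states.
    Note also that we never solve the fast equation.
    This is useful because the matrices $A(z,u,d)$ need not commute, and then the transition matrix need not be the exponential of $\int A$, which is the form used in the proofs of Lemmas 2 and 3 of \cite{HH}.
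\end{remark}

\end{document}
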